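# Asymptotically Optimal Routing Between Alternate Paths When Packets Must Be Delivered in Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router splits a Poisson flow of rate $\lambda$ between two groups of $m_1$ and $m_2$ exponential channels. The second group leads to a path whose constant transit delay is longer by $d$. We ask how to minimize the mean delay when the destination releases packets in their original order, and we answer the question for fixed rates as $d\to\infty$.

If $m_1<\lambda<m_1+m_2$, every switch-curve policy, including $JSQ+b$ for every bias, has delay at least $d-O(1)$. The optimum is asymptotic to $\gamma d$ for an explicit $\gamma<1$, and is attained by a policy that oscillates on purpose. If also $\lambda>m_2$, we find the optimum up to a bounded error. At $\lambda=m_1$ the optimum has order $d^{2/3}$ and the best switch curve has order $d^{3/4}$, and we give both constants. We also find the leading term for any number of paths, provided that every path is needed for stability.

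**Keywords:** Resequencing; Threshold routing; Asymmetric paths; Hysteresis; Optimal stopping.

## I. INTRODUCTION

Suppose that a router reaches a destination through a direct optical link and through a much slower multihop path. Elhafsi and Molle [3] call such a router a forking node. They propose the policy $JSQ+b$, which uses the slow path only when the fast queue is longer, per channel, by more than a bias $b$. Their criterion counts a packet as delivered when it reaches the destination.

Splitting a flow over these paths reorders it, however. A protocol such as TCP then holds each packet until all its predecessors have arrived, so one packet on the slow path delays everything sent in the next $d$ time units. What is the right bias when this wait is counted?

We show that, once the slow path is needed and $d$ is large, no bias is right. Slow packets sent close together hold up largely the same successors, so they should be sent in long batches. The router should let the fast queue grow while the slow port stands idle, and then empty it using both ports. With equal link groups at 55% load, this reduces the limiting delay from $d$ to $0.371d$.

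Switch curves for delay without resequencing go back to Hajek [6]. Work with resequencing has mainly treated random splitting [8], including paths with fixed delays [5], round robin over identical queues [11], and unequal servers fed by a common queue [1]. The closest scheduling work is the Earliest Delivery Path First rule [2], which in our model is the greedy policy of [3]. Its stochastic version [4] is analyzed under the assumption that no transmission slot is left unused. Our gain comes from choosing when capacity goes unused. We know of no earlier determination of the optimal in-order delay over all policies for paths with a large delay difference.

Several ingredients are borrowed. Letting work accumulate to amortize a fixed cost is the idea of Yadin and Naor [12]. Our critical case uses the test function of a Brownian impulse control problem, in the spirit of [7]. Logarithmic safety stocks in routing appear in [10], and splitting flows in bursts to avoid reordering appears in [9]. We use the model of [3] but none of its theorems.

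Section II states the model. Section III finds the optimal delay and Section IV the best switch curve. Section V treats more paths, Section VI evaluates the formulas, and Section VII concludes.

## II. MODEL DESCRIPTION AND FORMULATION

### 1. Model Description

Port $k$ serves its queue first-come first-served on $m_k$ channels, each driven by its own Poisson clock of rate 1. The transit delay is $0$ beyond port 1 and exactly $d$ beyond port 2. We assume that $\delta=m_1+m_2-\lambda>0$. We also assume that $\lambda\ge m_1$, since otherwise port 1 alone gives a delay that does not depend on $d$.

*States:* The state is $(i,j,u)$. Here $i$ and $j$ count the packets at ports 1 and 2, and $u$ is the time since port 2 was last occupied. Thus $u=0$ if $j>0$. The initial state is $(0,0,\infty)$.

*Decision:* Each packet is assigned to a port on arrival. A policy may randomize and use the whole past, but it does not know future arrivals or clock ticks.

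*Criterion:* Let $W(t)$ be the time from $t$ until all packets that arrived by time $t$ have reached the destination. Then $W(t)+t$ is nondecreasing, and a packet arriving at time $A_n$ has in-order delay $W(A_n)$. We minimize
$$T=\limsup_{H\to\infty}\frac1{\lambda H}\,E\sum_{A_n\le H}W(A_n),$$
and write $T^*$ for the infimum over all policies.

Constants $c,C>0$ may change between lines and depend on neither $d$ nor the policy. We take $d$ large. We write $\mathcal L$ for the drift (generator), and integrate drift bounds by Dynkin's formula.

### 2. Formulation

Let $F_k(n)$ be the time port $k$ needs to finish $n$ packets now present. It is a sum of independent exponentials with rates $\min(l,m_k)$, $1\le l\le n$. Hence
$$n/m_k\le EF_k(n)\le n/m_k+C,\qquad E(F_k(n)-EF_k(n))^4\le Cn^2. \tag{1}$$
Given the past, $W$ is distributed as $\max(F_1(i),\,d+F_2(j)-u)$. An arrival cannot decrease $W$, and Poisson arrivals see time averages. With Jensen's inequality, this gives
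$$T\ge\limsup_H\frac1HE\int_0^HW\,dt\ge\limsup_H\frac1HE\int_0^H\max\Big(\frac i{m_1},\,d+\frac j{m_2}-u\Big)dt. \tag{2}$$

A *switch-curve policy* chooses port 2 exactly when $i\ge S(j)$, for a nondecreasing $S$ with values in $\{0,1,\dots,\infty\}$. This is the structure described in [3, Theorem 1]. It includes the greedy policy, and also $JSQ+b$, which chooses port 2 when $i/m_1-j/m_2>b$.

We compare these policies with the following one, which has one bit of memory.

```
Algorithm 1  Fill and flush, FF(B,K)
repeat
    Fill:  send every arrival to port 1, until i = B
    Flush: send an arrival to port 2 if j < min(i,K),
           and to port 1 otherwise, until i = j = 0
```

## III. CHARACTERIZATION OF THE OPTIMAL DELAY

**Theorem 1:** Let $m_1<\lambda<m_1+m_2$, and put
$$\beta=\sqrt{1-\frac{m_1}{\lambda}},\qquad p=\frac{\lambda-m_1}{\min(\lambda,m_2)},\qquad \gamma=p+(1-p)\beta<1 .$$

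(a) If $r=\lambda/m_2>1$, then $T^*=\gamma d+\dfrac p{m_2}\log_r d+O(1)$.

(b) If $\lambda\le m_2$, then $T^*=\gamma d+O(\sqrt d)$.

The same estimates hold for $FF(B,K)$ with $B=\lceil\beta m_1d\rceil$, where $K=\lceil\log_rd\rceil$ in (a) and $K=\infty$ in (b).

*Remark 1:* The router flushes for a fraction $p$ of the time, with delay about $d$. For the rest of the time the average delay is about $\beta d$. The number $\beta$ is the square root of the fraction of traffic that must take the slow path.

**Theorem 2:** Let $\lambda=m_1$ and $g=(3d^2/(4m_1))^{1/3}$. Then $T^*=g+O(d^{1/3})$. The same estimate holds for $FF(\lceil2m_1g\rceil,\infty)$.

To prove these theorems, we bound the cost of one idle period of port 2, sum over idle periods, and then evaluate Algorithm 1.

### 1. The Cost of One Idle Period

Let $X_t$ be an $M/M/m_1$ queue with arrival rate $\lambda$ and any initial state, and let $\xi$ be its first arrival time. For a stopping time $\tau\ge\xi$ with all moments finite, put
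$$J=E\int_0^\tau\max(X_t/m_1,\;d-t)\,dt .$$

**Proposition 1:** If $\lambda>m_1$, then
$$J\ge(\beta d-C)E\tau+cd, \tag{3}$$
$$J\ge(\beta d-C\sqrt d)E\tau+(1-\beta)d/\lambda. \tag{4}$$
If $\lambda=m_1$, then
$$J\ge(g-Cd^{1/3})E\tau. \tag{5}$$

*Proof:* First let $\lambda>m_1$, and put
$$a=\lambda/m_1-1,\qquad t_0=d/(1+a),\qquad t_1=t_0/\beta=\beta d/a .$$
The queue is at least the number of arrivals minus the number of clock ticks. So $X_t/m_1\ge at+M_t$, where $M$ is a centered compound Poisson process with bounded jumps.

Let $G(s)=\int_0^s(\max(at,d-t)-\beta d)\,dt$. Direct integration gives
$$G(s)=(1-\beta)ds-\tfrac12s^2\ge\tfrac12(1-\beta)^2ds\quad(s\le t_0),\qquad G(s)=\tfrac a2(s-t_1)^2\quad(s\ge t_0).$$

Let $\chi=\mathbf 1\{\tau\le t_0\}$. Bound the integrand of $J$ below by $d-t$ before $t_0$, and by $at+M_t$ afterwards. Optional stopping for the martingales $M_t$ and $(t-t_1)M_t-\int_0^tM_s\,ds$ then gives
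$$J-\beta dE\tau\ge EG(\tau)+E[(1-\chi)(\tau-t_1)M_\tau]-(t_1-t_0)E[\chi M_\tau].$$
When $\tau>t_0$, completing the square gives $G(\tau)+(\tau-t_1)M_\tau\ge-M_\tau^2/(2a)$. Also $EM_\tau^2\le CE\tau$.

For $0<\eta\le1$, the process $e^{\eta M_t-\psi t}$ is a martingale for some $\psi\le C\eta^2$. Stopping it at $\tau\wedge t_0$ and using $e^x\ge1+x$, we get
$$E[\chi M_\tau]\le C\eta E[\chi\tau]+P(\tau>t_0)/\eta .$$
Since $P(\tau>t_0)\le CE\tau/d$, it follows that
$$J-\beta dE\tau\ge E[\chi G(\tau)]-C\eta d\,E[\chi\tau]-CE\tau/\eta. \tag{6}$$

For (3), take $\eta$ to be a small constant. The right side of (6) is then at least $cdE[\chi\tau]-CE\tau$, and $E[\chi\tau]\ge E(\xi\wedge1)-CE\tau/d$.

For (4), take $\eta=d^{-1/2}$ and $\zeta=\xi\wedge\sqrt d$. The function $G$ is concave on $[0,t_0]$, and $G(\zeta)\le d^{3/2}\le G(t_0)$. So $G(\tau)\ge G(\zeta)$ when $\chi=1$, and
$$E[\chi G(\tau)]\ge EG(\zeta)-d^{3/2}P(\tau>t_0)\ge(1-\beta)d/\lambda-C-C\sqrt d\,E\tau .$$
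As $E\tau\ge1/\lambda$, this proves (4).

Now let $\lambda=m_1$. Put $d'=d-2g$ and $g'=(3d'^2/(4m_1))^{1/3}$, so that $0\le g-g'\le Cd^{1/3}$. Define
$$h(x)=m_1(g'x^2/2-x^3/6)\quad(0\le x\le2g'),\qquad h(x)=d'^2/2\quad(x\ge2g').$$
This function is $C^1$ and nondecreasing, and $h''(x)\ge m_1(g'-\min(x,2g'))$ almost everywhere. The downward rate of $X$ is at most $m_1$, so
$$\mathcal L\,h\big((X+1)/m_1\big)\ge g'-\min(X/m_1,2g')-2 .$$

Consider the nonnegative process
$$U_t=\Big(1-\frac{((d'-t)^+)^2}{d'^2}\Big)\Big(\frac{d'^2}2-h\Big(\frac{X_t+1}{m_1}\Big)\Big),\qquad U_0=0 .$$
For $t<d'$ its drift is at most $d'-t+g'+2\le d-t-g'+2$. For $t\ge d'$ its drift is at most $X_t/m_1-g'+2$. Hence $0\le EU_\tau\le J-(g'-2)E\tau$, which proves (5). ∎

### 2. Lower Bounds for Every Policy

Fix a policy with $T<\infty$. By (2), $E\int_0^H(i+j)\,dt=O(H)$. We may therefore choose horizons $H\to\infty$ along which $E(i(H)+j(H))$ is bounded and the expected fraction of time with $j=k$ converges to some $\nu_k$, where $\sum_k\nu_k=1$.

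Counting level crossings and departures at port 2 gives
$$\min(k+1,m_2)\nu_{k+1}\le\lambda\nu_k,\qquad \sum_k\min(k,m_2)\nu_k\ge\lambda-m_1. \tag{7}$$
In particular,
$$m_2(1-\nu_0)\ge\lambda-m_1,\qquad \nu_1+\lambda(1-\nu_0)\ge\lambda-m_1. \tag{8}$$

Consider the idle periods of port 2 that begin by time $H$. Their expected number is $\nu_1H+o(H)$. Cut the last one at the first arrival after $H$, and in the first one replace $u=\infty$ by the elapsed time. These changes alter the expected integral in (2) by $o(H)$.

During each period, port 1 is an $M/M/m_1$ queue with arrival rate $\lambda$. Each period ends at an arrival. So Proposition 1 applies to it, conditionally on the past, and any bound of the form $J\ge xE\tau+y$ yields
$$T\ge(1-\nu_0)d+\frac1{m_2}\sum_kk\nu_k+x\nu_0+y\nu_1. \tag{9}$$

With (5), this is the lower bound in Theorem 2. With (4) and (8), it gives the lower bound in Theorem 1(b):
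$$T\ge\beta d+(1-\beta)d\,(1-\nu_0+\nu_1/\lambda)-C\sqrt d\ge\gamma d-C\sqrt d .$$

For Theorem 1(a), (8) gives $1-\nu_0\ge p$, and (7) gives $\nu_k\le C\nu_1r^k$ for $k\ge1$. So for every integer $n\ge1$,
$$\sum_kk\nu_k\ge n(1-\nu_0)-\sum_{k=1}^n(n-k)\nu_k\ge np-C\nu_1r^n .$$
By (3) and (9),
$$T\ge\gamma d+np/m_2-C+\nu_1(cd-Cr^n).$$
Choose $n=\log_rd-O(1)$ so that the last term is nonnegative. ∎

### 3. The Delay of Fill and Flush

Let $\tau$ and $\sigma$ be the lengths of a fill and a flush. Let $J_1$ and $J_2$ be the expected sums of the in-order delays of the packets arriving in them, divided by $\lambda$. We charge every cycle as if it began with $u=0$. This can only increase the cost, so the renewal-reward theorem gives
$$T\le\frac{J_1+J_2}{E\tau+E\sigma}. \tag{10}$$

**Proposition 2:** Choose $B$ and $K$ as in Theorems 1 and 2.

(a) If $\lambda>m_1$, then $E\tau=B/(\lambda-m_1)+O(1)$ and $J_1\le\beta dE\tau+Cd$.

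(b) If $\lambda>\max(m_1,m_2)$, then $E\sigma\le B/\delta+C$ and $J_2\le(d+K/m_2)E\sigma+Cd$.

(c) If $m_1<\lambda\le m_2$, then $E\sigma\le B/m_1+C\sqrt d$ and $J_2\le dE\sigma+Cd^{3/2}$.

(d) If $\lambda=m_1$, then $E\tau=B^2/(2m_1)+O(B)$ and $J_1+J_2\le B^3/(6m_1^2)+d^2/2+CBd$.

*Proof of (a):* Let $\ell_k$ be the mean time that a fill spends at $i=k$. Then $\ell_B=0$, and $\lambda\ell_k-\min(k+1,m_1)\ell_{k+1}=1$ for $k<B$. Hence
$$\ell_k=\frac{1-(m_1/\lambda)^{B-k}}{\lambda-m_1}\quad(k\ge m_1-1),$$
and $\ell_k=O(1)$ for smaller $k$. This gives the formula for $E\tau$, which equals $t_1+O(1)$.

A packet arriving at time $t$ of the fill is charged $F+(d-t-F)^+$, where $F=F_1(X_t+1)$ and $X_0=0$. The first term contributes at most
$$\sum_k\ell_k(k/m_1+C)\le\beta dt_1/2+Cd .$$

For the second term, let $X$ run without stopping for $t\le d$. Then $F\ge at+Z_t$, where $Z_t=M_t+F-E[F\mid X_t]$ is centered and $EZ_t^4\le Cd^2$ by (1). With $y=d-(1+a)t$,
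$$E(y-Z_t)^+\le y^++E(|Z_t|-|y|)^+\le y^++C\min(\sqrt d,\,d^2/|y|^3).$$
The integral over $t$ is at most $dt_0/2+Cd=\beta dt_1/2+Cd$. This proves (a).

We record two facts about flushes. First, if $\lambda>m_1$, then (1) and $\beta<1$ give $E(F_1(B+1)-d)^+\le C$. So a packet that finds $(i,j)$ has mean in-order delay at most
$$d+j/m_2+(i-B)^+/m_1+C. \tag{11}$$
Second, suppose that $n_0$ is a constant and that the passage from $i+j=n_0+1$ to $i+j=n_0$ takes bounded mean time. Then the router empties from $\{i+j\le n_0\}$ in bounded mean time, because from each state of this set it empties before the next arrival with probability at least $c$.

*Proof of (b):* Let $h_k(n)$ be the expected total idle channel time of an $M/M/m_k$ queue with arrival rate $\lambda$, started at $n$. This queue is transient, and $0\le h_k(n)\le C(m_k/\lambda)^n$.

If port $k$ is the one receiving arrivals, the drift of $n+h_k(n)$ is exactly $\lambda-m_k$. Otherwise it is $-m_k+\lambda(h_k(n)-h_k(n+1))$. The port not receiving arrivals either holds at least half of the packets, or is port 2 with $j=K$. So $Y=i+j+h_1(i)+h_2(j)$ satisfies, for some constant $\eta>0$,
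$$\mathcal LY\le-\delta+Ce^{-\eta Y}+C/d. \tag{12}$$

Fix $n_0$ such that $\mathcal LY\le-\delta/2$ when $i+j>n_0$. Let $\sigma_0$ be the time at which $i+j$ reaches $n_0$. Then $E\sigma_0\le Cd$, and the second fact gives $E(\sigma-\sigma_0)\le C$.

Before $\sigma_0$, convexity gives $\mathcal Le^{-\eta Y}\ge\frac{\eta\delta}2e^{-\eta Y}$. Since $e^{-\eta Y}\le1$, we get $E\int_0^{\sigma_0}e^{-\eta Y}dt\le C$. Integrating (12) now gives $\delta E\sigma\le B+C$.

Finally, $\mathcal L((Y-B)^+)^2\le-\delta(Y-B)^++C$. Hence $E\int_0^\sigma(i-B)^+dt\le Cd$, and (11) gives the bound on $J_2$.

*Proof of (c):* When $K=\infty$, the flush joins the shorter queue. At any load with $\delta>0$, the function $V=\sqrt{i^2+j^2}$ then satisfies
$$\mathcal LV^2\le2\lambda\min(i,j)-2m_1i-2m_2j+C\le-cV+C .$$
So $\mathcal LV\le\mathcal LV^2/(2V)\le-c$ for large $V$. Every arrival has mean in-order delay at most $d+C(i+j+1)$. Therefore, from any state with $n$ packets, the remaining time $\sigma'$ and remaining cost $J'$ of the flush satisfy
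$$E\sigma'\le C(n+1),\qquad J'\le dE\sigma'+C(n+1)^2. \tag{13}$$

Let $\sigma_1\le F_1(B)$ be the first time in the flush at which $i\le j$. Until then $i\le B$, and $j$ agrees with an initially empty $M/M/m_2$ queue $Q$ that is independent of $F_1(B)$. Since $\lambda\le m_2$, comparison with a reflected random walk and Doob's inequality give $E\sup_{s\le t}Q_s^2\le C(1+t)$.

Hence $E\int_0^{\sigma_1}j\,dt\le Cd^{3/2}$, and $E(i+j)^2\le Cd$ at time $\sigma_1$. Apply (11) before $\sigma_1$ and (13) afterwards.

*Proof of (d):* Now $\ell_k=(B-k)/m_1$ for $k\ge m_1-1$, and $\ell_k=O(B)$ otherwise. This gives $E\tau$. Also $J_1\le\sum_k\ell_k(k/m_1+C)+d^2/2$, and $J_2\le CBd$ by (13). ∎

We can now finish the proofs of Theorems 1 and 2. The ratio $E\sigma/(E\tau+E\sigma)$ is at most $p+C/d$ in case (b), and at most $p+C/\sqrt d$ in case (c). So (10) gives the upper bounds in Theorem 1. In case (d), it gives
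$$T\le\frac B{3m_1}+\frac{m_1d^2}{B^2}+O(d/B)=g+O(d^{1/3}).\qquad∎$$

## IV. CHARACTERIZATION OF THE BEST SWITCH CURVE

**Theorem 3:** Let $T_{sc}$ be the infimum of $T$ over all switch-curve policies, where the curve may depend on $d$.

(a) If $m_1<\lambda<m_1+m_2$, then $T_{sc}=d+O(1)$. The same estimate holds for $JSQ+0$.

(b) If $\lambda=m_1$, then $T_{sc}\sim\kappa d^{3/4}$, where $\kappa=\sqrt{8/3}\,(\pi m_1)^{-1/4}$. The same estimate holds for $JSQ+b$ with $b=\kappa d^{3/4}$.

*Remark 2:* Thus $JSQ+b$ is asymptotically the best switch curve, and its loss against Algorithm 1 is shared by the whole class.

Consider a switch curve with $T<\infty$. By (2), the chain $(i,j)$ is positive recurrent, and we work in steady state. Since $\lambda\ge m_1$, the threshold $n=S(0)$ is finite. Let $\mu_n$ be the stationary law of the $M/M/m_1$ queue truncated at $n$. Let $\theta$ be the time that the untruncated queue, started from $\mu_n$, needs to reach $n+1$. The following proposition reduces the curve to the single number $n$.

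**Proposition 3:** Given $i\le n$, the law of $i$ is $\mu_n$. Moreover, $u$ is stochastically smaller than $\theta$, and
$$E(d-u)^+\le E(d-\theta)^++d\,P(j>0\text{ or }i>n). \tag{14}$$

*Proof:* All arrivals that find $i<n$ go to port 1, so the first claim follows from level crossings. By stationarity, $u$ has the same law as the time $u'$ until port 2 is next occupied.

If $j>0$, then $u'=0$. If $j=0$, then $u'$ is the time until an arrival finds at least $n$ packets in an $M/M/m_1$ queue started at $i$. For $i\le n$ this is the time to reach $n+1$. By monotone coupling, it is stochastically nonincreasing in $i$. Both remaining claims follow. ∎

*Proof of Theorem 3:* For $JSQ+b$ with $b\ge0$, put $y=(i/m_1-b)^+$ and $z=j/m_2$. Then
$$\mathcal L(m_1y^2+m_2z^2)\le2\lambda\min(y,z)-2m_1y-2m_2z+C\le-c(y+z)+C .$$
So the policy is stable and, uniformly in $b$,
$$E(y+z)\le C. \tag{15}$$

(a) For $b=0$, (1) and (15) give $T\le d+C$. For an arbitrary curve, $\mu_n(k)\le(m_1/\lambda)^{n-k}$, and each passage from $k$ to $k+1$ takes mean time at most $1/(\lambda-m_1)$. Hence $E\theta\le C$, and (2) gives $T\ge d-Eu\ge d-C$.

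(b) Let $R_s$ be the maximum up to time $s$ of a walk that starts at $0$ and jumps by $+1$ and by $-1$, each at rate $m_1$. The invariance principle and Doob's inequality give $ER_s\sim2\sqrt{m_1s/\pi}$. Thus
$$\int_0^dER_s\,ds\sim\tfrac12m_1\kappa^2d^{3/2}, \tag{16}$$
and the same holds with $R_s$ replaced by $\min(R_s,d^{2/3})$.

*Lower bound.* The probabilities $\mu_n(k)$ are nondecreasing in $k$, and the queue dominates its initial value plus the walk. Hence
$$E\min(i,n)\ge n/2,\qquad P(\theta\le s)\ge E\min\big(1,R_s/(n+1)\big).$$
Also $\max(i/m_1,d-u)\ge\min(i,n)/m_1+(d-n/m_1-u)^+$. By (2) and Proposition 3,
$$T\ge\frac n{2m_1}+\int_0^{(d-n/m_1)^+}E\min\Big(1,\frac{R_s}{n+1}\Big)ds .$$
If $n>2m_1\kappa d^{3/4}$, the first term suffices. Otherwise, by (16), the integral is at least
$$(1-o(1))\,\frac{m_1\kappa^2d^{3/2}}{2\max(n+1,d^{2/3})},$$
uniformly in $n$. Minimizing the sum over $n$ gives $T\ge(1-o(1))\kappa d^{3/4}$.

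*Upper bound.* Take $b=\kappa d^{3/4}$, so that $n=\lfloor m_1b\rfloor+1$. By level crossings, $P(i=k)$ is constant for $m_1\le k\le n$ and is no larger elsewhere. So it is at most $1/(n-m_1)$ for all $k$. With (15) and Markov's inequality, this gives
$$P(i>n)\le C/\sqrt n,\qquad Ei\le n/2+C\sqrt n .$$

The throughput of port 2 is $E(m_1-i)^+\le C/n$. So both $P(j>0)$ and the fraction of packets sent to port 2 are at most $C/n$. By (1), (14) and (15),
$$T\le\frac n{2m_1}+E(d-\theta)^++O(d^{5/8}).$$

The queue follows the walk while it is at or above $m_1$. The probability that the range of the walk on $[0,d]$ reaches $n-m_1$ is at most $Cd^2/n^4\le C/d$, by Doob's inequality. Therefore
$$P(\theta\le s)\le\frac{ER_s}{n-m_1}+\frac Cd\qquad(s\le d).$$
Integrating and using (16) gives $T\le(1+o(1))\kappa d^{3/4}$. ∎

## V. MORE THAN TWO PATHS

Now let port $k$ have $m_k$ channels and transit delay $\alpha_kd$, where $0=\alpha_1\le\dots\le\alpha_N=1$ are fixed. Assume that every port is needed for stability:
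$$0<\delta=\sum_km_k-\lambda<\min_km_k. \tag{17}$$
Define
$$I(w)=\sum_{\alpha_k>w}m_k,\qquad \Phi(w)=\sum_km_k(w-\alpha_k)^+,\qquad z_0=1-\Phi(1)/\lambda .$$
When $W=wd$, the capacity $I(w)$ must be idle, and the router can hold about $\Phi(w)d$ packets at most. For a price $\omega>0$ and $w,z\in[0,1)$, put
$$\phi(w)=\frac{1-w-\omega I(w)}{I(w)-\delta},\qquad \hat\phi(w)=\sup_{w\le v<1}\phi(v)^+,$$
$$\Gamma_\omega(z)=\int_z^1(1-w-\omega I(w))\,dw+\lambda(z-z_0)\hat\phi(z)+\int_z^1\hat\phi\,d\Phi .$$
Let $\omega^*$ be the infimum of the prices for which $\Gamma_\omega\le0$ on $[z_0,1)$. On this interval $\Gamma_\omega$ decreases with $\omega$. It is positive at $z_0$ for small $\omega$, so $0<\omega^*\le1/m_N$.

**Theorem 4:** Under (17), $T^*/d\to1-\delta\omega^*<1$.

*Remark 3:* On average, $\delta$ channels are idle under every stable policy. The number $\omega^*$ is the largest scaled saving in delay that one unit of this idleness can buy.

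To prove the theorem, we first solve a deterministic problem. Call $w:(0,\tau)\to[0,1)$ an *$\varepsilon$-dip* if $w(0+)=1$, the function $w(t)+t$ is nondecreasing, and
$$q(t):=\int_0^t(I(w(s))-\delta)\,ds\le\Phi(w(t))+\varepsilon\quad\text{for all }t .$$
Its *profit* is $\int_0^\tau(1-w-\omega I(w))\,dt$.

**Proposition 4:** If $\omega>\omega^*$, every $\varepsilon$-dip has profit at most $C\varepsilon\tau$. If $0<\omega<\omega^*$, some piecewise linear $0$-dip has positive profit.

*Proof:* Put $\Psi(z)=\int_z^1(I-\delta)\,dw$. Then $\Phi(z)-\Psi(z)=\lambda(z-z_0)$.

Let $\omega>\omega^*$ and $z=\inf w$. If $1-z\le\omega m_N$, the integrand of the profit is nonpositive. Otherwise $\tau\ge1-z\ge c$, and it suffices to bound the profit by $C\varepsilon$.

Since $w$ falls at speed at most 1, its occupation measure is Lebesgue measure on $[z,1)$ plus a nonnegative measure $\mu$. Fix $v\in(z,1)$. By time $\sup\{t:w(t)\le v\}$, the dip has descended through all levels above $z$ and has spent all its time in $[z,v]$. Hence
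$$\int_{[z,v]}(I-\delta)\,d\mu\le\Phi(v)-\Psi(z)+\varepsilon. \tag{18}$$
Letting $v\downarrow z$ shows that $z\ge z_0-\varepsilon/\lambda$.

The part of the profit due to $\mu$ is $\int\phi\,(I-\delta)\,d\mu$. The function $\hat\phi\ge\phi$ is nonnegative and nonincreasing, so (18) bounds the total profit by $\Gamma_\omega(z)+\varepsilon\hat\phi(z)$. This is at most $\Gamma_\omega(\max(z,z_0))+C\varepsilon\le C\varepsilon$.

Now let $\omega<\omega^*$, and choose $z\ge z_0$ with $\Gamma_\omega(z)>0$. Let $w$ fall from 1 to $z$ at unit speed. During this descent $q=\Psi(w)\le\Phi(w)$. Afterwards, hold $w$ at the least maximizer of $\phi$ on $[\max(z,\Phi^{-1}(q)),1)$, for as long as the maximum is positive.

The function $\phi$ is right-continuous, and it is linear and decreasing between consecutive $\alpha_k$. So the maximizer exists, and is nondecreasing and piecewise linear in time. The result is a $0$-dip, and the substitution $dq=(I-\delta)\,dt$ shows that its profit is $\Gamma_\omega(z)$. ∎

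*Proof of Theorem 4, lower bound:* Fix $\omega>\omega^*$, $\varepsilon\in(0,1)$ and $L>1$. For any policy and any time $s$, put $w(t)=\min(1,W(s+td)/d)$ on $[0,L]$.

By Doob's inequality, the increments of the arrival and departure counts on $[s,s+(L+1)d]$ stay within $d^{2/3}$ of their compensators with probability $1-o(1)$. This holds uniformly in $s$ and the policy. We work on this event.

Ports with $\alpha_k>w(t)$ are empty, so the number of packets has drift at least $I(w(t))-\delta$. If $w(t)<1$, the packets at port $k$ leave within time $(w(t)-\alpha_k)^+d$, so the router holds at most $\Phi(w(t))d+o(d)$ packets. Therefore
$$\int_{t'}^t(I(w)-\delta)\le\Phi(w(t))+\varepsilon\qquad\text{whenever }t'\le t\text{ and }w(t)<1 .$$

Taking $t'=0$ gives $\int_0^LI(w)\le\delta L+C$. Each component of $\{w<1\}$ is an $\varepsilon$-dip, except possibly one that starts at $0$, whose length is at most $C$. By Proposition 4,
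$$\int_0^L(1-w)\,dt\le(\omega\delta+C\varepsilon)L+C .$$
The first inequality in (2) holds for any number of ports. Averaging over consecutive windows gives
$$T/d\ge1-\omega\delta-C\varepsilon-C/L-o(1).$$
Let $d\to\infty$, and then let $L\to\infty$, $\varepsilon\to0$ and $\omega\downarrow\omega^*$.

*Upper bound:* Fix $\omega<\omega^*$ and take the dip from Proposition 4. Put $q_k(t)=m_k(\Phi^{-1}(q(t))-\alpha_k)^+$. These functions are nondecreasing and sum to $q$. Start with an empty router, measure time in units of $d$, and split arrivals at random as follows.

1. During the dip, feed port $k$ at rate $m_k\mathbf 1\{\alpha_k\le w(t)\}+q_k'(t)$.
2. For a further time $q(\tau)/\delta$, set $w=1$ and feed port $k$ at rate $m_k-\delta q_k(\tau)/q(\tau)$. This rate is positive by (17). Extend each $q_k$ linearly down to $0$ over this stage.
3. Split arrivals in proportion to the $m_k$ until the router is empty, and then repeat.

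The rates sum to $\lambda$ in each stage. In stages 1 and 2, the reflection at zero of the mean net input to port $k$ is $q_k$. By Doob's inequality and the Lipschitz property of reflection, the queue stays uniformly within $O(\sqrt d)$ of $q_kd$ in $L^2$.

A port is fed only when $\alpha_k+q_k/m_k\le w$. Also $w(t)+t$ is nondecreasing, and $W\le d$ at the start of the cycle. So $W/d\le w+o(1)$ in mean throughout these two stages. Stage 3 takes mean time $O(\sqrt d)$ and has mean cost $O(d^{3/2})$, by the quadratic drift argument used for (13).

The scaled length of stages 1 and 2 is $\tau+q(\tau)/\delta=\delta^{-1}\int_0^\tau I(w)\,dt$. Hence
$$\limsup_{d\to\infty}\frac Td\le1-\delta\,\frac{\int_0^\tau(1-w)\,dt}{\int_0^\tau I(w)\,dt}<1-\delta\omega .$$
Let $\omega\uparrow\omega^*$. ∎

## VI. NUMERICAL RESULTS

The table evaluates the limits in Theorems 1 and 3 at load $\rho=\lambda/(m_1+m_2)$. The entries come from the formulas, not from simulation.

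| $(m_1,m_2)$ | $\rho$ | Time flushing, $p$ | Fill level, $\beta$ | $\lim T^*/d$ | $\lim T_{sc}/d$ |
|---|---|---|---|---|---|
| $(m,m)$ | 51% | 0.020 | 0.140 | 0.157 | 1 |
| $(m,m)$ | 55% | 0.100 | 0.302 | 0.371 | 1 |
| $(m,m)$ | 60% | 0.200 | 0.408 | 0.527 | 1 |
| $(m,m)$ | 75% | 0.500 | 0.577 | 0.789 | 1 |
| $(10,6)$ | 75% | 0.333 | 0.408 | 0.605 | 1 |

The last three rows cover link groups and loads studied in [3]. The gain is largest when the fast path is only slightly overloaded: the limiting ratio $T_{sc}/T^*=1/\gamma$ is unbounded as $\lambda\downarrow m_1$.

For three single channels with transit delays $0$, $d/2$ and $d$, and with $\lambda=2.2$, Theorem 4 gives $\omega^*=(15-\sqrt{35})/20$ and $T^*/d\to0.637$.

## VII. CONCLUSION

In-order delivery changes the form of good routing at a forking node. For large $d$, every switch curve loses a constant factor when the fast path is overloaded, and a factor of order at least $d^{1/12}$ when it is critically loaded. Alternating fills and flushes is asymptotically optimal in both cases. It is within an additive constant of optimal when neither port could carry the flow alone with rate to spare, in the strict sense $\lambda>\max(m_1,m_2)$.

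These results are asymptotic and assume constant transit delays. We have not determined the exact optimal policy for finite $d$, the second term in Theorem 1(b), or the leading constant for three or more paths when (17) fails.
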